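# Quantitative Faithfulness of Linear DAG Models with Power-law Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for learning a directed acyclic graph (DAG) by conditional independence testing usually assume that the dependences predicted by the graph are bounded away from zero. With Gaussian errors this can fail even when all edge coefficients equal one. We show that with heavy-tailed errors such bounds can be proved. We study linear models whose errors have densities of bounded variation and power-law tails, with a common index θ > 0 and a polynomial second-order rate. A Gaussian partial covariance is proportional to a sum of products of minors of the mixing matrix, and these terms can cancel. Our main inequality bounds heavy-tailed conditional dependence below by a power of the largest single term. The bound involves the number of conditioning variables and a summability bound on the total effects, but not otherwise the number of nodes, observed or hidden. It follows that every such model with positive coefficients is faithful. If the coefficients are also bounded below, and the in-degree and summability bound are fixed, the PC algorithm with a histogram test recovers the Markov equivalence class on p nodes from O(log p) samples. If total effects are also summable over descendants, short open walks give a margin of dependence that is uniform over conditioning sets of every size.

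*Key words and phrases:* Conditional independence testing, Darmois–Skitovich theorem, heavy-tailed data, PC algorithm, strong faithfulness.

## 1. Introduction

Conditional independence testing (CIT) is a standard way to learn a causal DAG (Spirtes et al., 2000). It relies on *faithfulness*: variables that the graph does not separate must be dependent. Faithfulness alone does not give uniform consistency (Robins et al., 2003). Finite-sample theory therefore assumes *strong faithfulness*, a lower bound on the relevant dependences (Zhang and Spirtes, 2003; Kalisch and Bühlmann, 2007). Uhler et al. (2013) showed that in Gaussian models this assumption excludes a large part of the parameter space, even in the restricted form that the PC algorithm needs.

Recently, Zhou, Kang, Zhong and Wang (preprint; hereafter ZKZW) proposed TopHeat for linear DAGs with heavy-tailed errors. It finds the topological layers from tail coefficients, and then selects edges with the CIT coefficient of Azadkia and Chatterjee (2021). Their consistency theorem assumes a lower bound on the nonzero values of that coefficient. They also remark that positive edge coefficients make faithfulness automatic, because no ancestor's total effect can vanish.

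Nonvanishing total effects do not, by themselves, give faithfulness in the sense of conditional independence. Conditioning on a common child creates a negative association, which can cancel a positive edge exactly. Section 5 gives unfaithful Gaussian and Poisson models with all coefficients equal to one. The remark of ZKZW thus raises a question: do heavy tails rule out such cancellations, and by what margin?

In this paper, we answer this question for power-law errors satisfying Assumption 1 below. The main contribution is a quantitative conditional version of the Darmois–Skitovich theorem (Theorem 1). It has three consequences.

1. For conditioning sets of bounded size and summable total effects, conditional dependence lies between two powers of an explicit connection strength (Theorem 2). The coefficients may have either sign. With positive coefficients the model is always faithful (Corollary 1).
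2. Suppose the coefficients are bounded below by a positive constant, and total effects are summable over both ancestors and descendants. Then an open walk of bounded length guarantees a fixed amount of dependence, however large the graph and the conditioning set (Theorem 3).
3. For positive models with bounded in-degree, coefficients bounded below and summable total effects, the PC algorithm is uniformly consistent with a sample size of order log p. No form of faithfulness is assumed (Theorem 4).

Section 2 sets up the model. Section 3 states the bounds on dependence, and Section 4 gives the guarantees for structure learning. Section 5 contains examples and Section 6 concludes. All proofs are in the Supplementary Material that follows.

### 1.1 Related methods

The usual justification of faithfulness is that it holds generically. Spirtes et al. (2000) prove this for linear Gaussian models, and Boeken et al. (2024) prove it for broad nonparametric classes. Such results certify no particular model and give no margin. High-dimensional analyses of PC assume the margin (Kalisch and Bühlmann, 2007; Harris and Drton, 2013). Total positivity yields faithfulness for undirected graphs under support conditions (Fallat et al., 2017), but positive DAG models with colliders are generally not totally positive.

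The theorem of Darmois (1953) and Skitovich (1953) concerns unconditional independence of linear forms. Zhang et al. (2018) relate conditional independence to independence of residuals, assuming faithfulness in the non-Gaussian case. Kugler et al. (2026) illustrate that a distribution can be faithful although its covariances are not. Améndola et al. (2022) characterize conditional independence in max-linear networks. We know of no earlier lower bound like Theorem 1 for linear models.

Other methods avoid CIT. They use tail coefficients (Gnecco et al., 2021; Bücher and Krali, 2026) or the linear non-Gaussian structure (Shimizu et al., 2006). For sub-Gaussian errors, Oh et al. (2025) obtain optimal sample sizes in this way. We do not claim a better rate than these methods. Our subject is the condition on which CIT-based methods rest.

Several ideas in the proofs have precedents. The expansion of Gaussian minors by the Cauchy–Binet formula is central to Sullivant et al. (2010). That a heavy-tailed outlier carries almost no information about its location parameter goes back to Dawid (1973) and O'Hagan (1979), and Bodik and Thams (2026) use outliers for deconfounding. The control of a multivariate density by several simultaneous jumps is familiar for stable laws (Watanabe, 2007).

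## 2. Heavy-tailed DAG

Let $\mathcal G$ be a DAG on $\mathcal V=\{1,\dots,p\}$, and consider the linear structural causal model

$$X_j=\sum_{k\in \mathrm{pa}_j}\beta_{jk}X_k+\varepsilon_j,\qquad j\in\mathcal V. \tag{2.1}$$

Then $X=\Pi\varepsilon$, where $\pi_{jk}$ is the total effect of $k$ on $j$ and $\pi_{jj}=1$. The model is *positive* if every edge coefficient is positive. Fix $\theta,\rho>0$ and $K\ge1$.

**Assumption 1.** The errors are independent, and each $\varepsilon_k$ has a density $f_k\le K$ with the following properties.

(a) For $|y|\ge1$,
$$|f_k(y)-h_k(y)|\le K|y|^{-1-\theta-\rho}.$$
Here $h_k(y)=h_k^{\pm}|y|^{-1-\theta}$ for $\pm y>0$, with $h_k^+\in[1/K,K]$ and $h_k^-\in[0,K]$.

(b) $\int|f_k(y+t)-f_k(y)|\,dy\le K|t|$ for all $t$.

The error laws may be unknown, unequal and one-sided, and they need not have a mean. Pareto, Fréchet, Student-t and Cauchy errors are covered. Log-normal and discrete errors are not.

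Throughout, we fix $r$ with $0<r<\theta/(2+2\theta)$, and let $L\ge2$ be any number such that

$$\max_j\sum_k|\pi_{jk}|^r\le L. \tag{2.2}$$

Every model has such an $L$. It can be chosen independently of $p$ if the in-degree, the coefficients and the number of topological layers are bounded. The same holds for any number of layers if $\max_j\sum_k|\beta_{jk}|^r$ stays below a constant less than one. Neither case restricts the out-degree.

We use two measures of conditional dependence. Let $\nu$ be a finite measure for $(U,V,Z)$, with $U$ and $V$ real. Let $\nu^*$ have the same $(U,Z)$ and $(V,Z)$ marginals as $\nu$, and make $U$ and $V$ independent given $Z$. Put

$$D(\nu)=\|\nu-\nu^*\|,$$

where the norm is total variation, equal to the $L^1$ norm for densities. For the law of $(U,V,Z)$ we write $D(U,V\mid Z)$, and we abbreviate $D_{ij|S}=D(X_i,X_j\mid X_S)$. The Azadkia–Chatterjee coefficient is

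$$Q_{ij|S}=\frac{\int E\,\mathrm{Var}\{P(X_j\ge t\mid X_i,X_S)\mid X_S\}\,dF_j(t)}{\int E\,\mathrm{Var}(1\{X_j\ge t\}\mid X_S)\,dF_j(t)},$$

where $F_j$ is the distribution function of $X_j$. Both measures vanish exactly under conditional independence. We always take $i\neq j$ and $i,j\notin S$.

A walk in $\mathcal G$, which may repeat nodes, is *$S$-open* if its colliders lie in $S$ and its other interior nodes lie outside $S$. Two nodes are d-connected given $S$ exactly when an $S$-open walk joins them (Shachter, 1998). In model (2.1), d-separation implies conditional independence, and faithfulness is the converse.

## 3. Conditional dependence under heavy tails

### 3.1 An inequality for linear forms

We first work without a graph. Let
$$(U,V,Z)=A\varepsilon=\sum_{k=1}^N a_k\varepsilon_k,\qquad Z\in\mathbb R^m,\quad m\ge0.$$
For a set $J$ of $m+1$ columns, let $A_{UZ,J}$ and $A_{VZ,J}$ be the square submatrices with the indicated rows. For standard Gaussian errors and nondegenerate $Z$, the Cauchy–Binet formula gives

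$$\mathrm{Cov}(U,V\mid Z)\,\det\mathrm{Cov}(Z)=\sum_J\det A_{UZ,J}\,\det A_{VZ,J}. \tag{3.1}$$

The terms may cancel. Define
$$\Lambda(A)=\max_J\,|\det A_{UZ,J}\,\det A_{VZ,J}|.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\sum_k\|a_k\|^r\le L$, with $L\ge 2$. There is a constant $\kappa$, depending only on $(\theta,\rho,K,r,m)$, such that*

$$D(U,V\mid Z)\ \ge\ \left(\frac{\min\{\Lambda(A),1\}}{L}\right)^{\kappa}.$$

Thus one large term in (3.1) forces dependence, whatever the other terms are. The number $N$ of errors does not appear in the bound.

The proof conditions on an extreme value of $Z$. Such a value is typically produced by $m$ large errors, and the remaining errors keep almost their original joint law. Different sets of $m$ errors compete to explain $Z$, and their mixture could conceal the dependence. However, the mixture scales with $Z$, while the remaining errors do not. Comparing two scales separates the two effects.

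### 3.2 Faithfulness

Let $\pi^S_{ak}$ be the sum of the coefficient products over directed paths from $k$ to $a$ with no interior node in $S$, with $\pi^S_{aa}=1$. This is the effect of $k$ on $a$ when the other variables in $S$ are held fixed by intervention.

A *chain* from $i$ to $j$ is a sequence
$$i=a_0,\ k_1,\ a_1,\ \dots,\ k_\ell,\ a_\ell=j.$$
Here $a_1,\dots,a_{\ell-1}$ are distinct nodes of $S$, and $k_1,\dots,k_\ell$ are distinct nodes outside $S$, which may equal $i$ or $j$. The weight of the chain is
$$\prod_{l=1}^{\ell}|\pi^S_{a_{l-1}k_l}\,\pi^S_{a_lk_l}|.$$
Let $W_{ij|S}$ be the largest such weight.

**Theorem 2.** *Consider model (2.1) with coefficients of either sign, under Assumption 1 and (2.2). There is a constant $\kappa$, depending only on $(\theta,\rho,K,r,|S|)$, such that*

$$\left(\frac{\min\{W_{ij|S},1\}}{L}\right)^{\kappa}\le D_{ij|S}\le L^{\kappa}\,W_{ij|S}^{1/\kappa}.$$

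*The lower bound also holds for $Q_{ij|S}$.*

So cancellation among directed paths with common endpoints is the only source of unfaithfulness. The theorem concerns only the law of $(X_i,X_j,X_S)$, so all other nodes may be hidden.

**Corollary 1.** *Every positive model (2.1) satisfying Assumption 1 is faithful. Suppose also that (2.2) holds and all edge coefficients are at least $b\in(0,1]$. If an $S$-open walk with $\ell$ edges joins $i$ and $j$, then, with $\kappa$ as in Theorem 2,*

$$\min\{D_{ij|S},\,Q_{ij|S}\}\ge (b^{\ell}/L)^{\kappa}.$$

The cases $\ell=1,2$ give margins for edges and unshielded triples, the configurations that matter for PC (Ramsey et al., 2006). For fixed $p$ and coefficients in a compact subset of $(0,\infty)$, one positive margin serves all d-connected triples.

## 4. Theoretical Guarantees

TopHeat conditions on all upper layers, so its conditioning sets grow with $p$. The next result removes the dependence on $|S|$, at the price of an extra condition and a much smaller constant.

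**Theorem 3.** (Conditioning sets of any size) *Suppose that Assumption 1 and (2.2) hold, all edge coefficients are at least $b\in(0,1]$, and*
$$\max_k\sum_j\pi_{jk}^r\le L.$$
*For each $\ell$ there is $\gamma>0$, depending only on $(\theta,\rho,K,r,b,L,\ell)$, such that*
$$\min\{D_{ij|S},Q_{ij|S}\}\ge\gamma$$
*whenever an $S$-open walk with at most $\ell$ edges joins $i$ and $j$.*

Given the true layers, the nonzero coefficients tested by TopHeat are those of edges. Under the hypotheses of Theorem 3, the case $\ell=1$ therefore supplies the minimal signal required in Assumption 5 of ZKZW, with a constant lower bound.

We next turn to estimation from $n$ independent observations. Divide $[-M,M]$ into intervals of length $h$. Let $\hat p_{uvz}$ be the proportion of observations for which $(X_i,X_j,X_S)$ falls in the cell $(u,v,z)$ of the product grid. With dots denoting sums and $0/0=0$, put

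$$\widehat D_{ij|S}=\sum_{u,v,z}\left|\hat p_{uvz}-\frac{\hat p_{u\cdot z}\,\hat p_{\cdot vz}}{\hat p_{\cdot\cdot z}}\right|.$$

**Algorithm 1** (PC with order $d$ and threshold $\lambda$).

1. Start from the complete undirected graph.
2. For $m=0,\dots,d$, consider each currently adjacent ordered pair $(i,j)$ and each set $S$ of $m$ current neighbors of $i$ other than $j$. If $\widehat D_{ij|S}<\lambda$, delete the edge and record $S$ for this pair.
3. For each unshielded triple $i-k-j$, orient $i\to k\leftarrow j$ if $k$ is not in the set recorded for $\{i,j\}$.
4. Apply the orientation rules of Meek (1995).

**Theorem 4.** (Consistency without assuming faithfulness) *Suppose that Assumption 1 and (2.2) hold. Fix $d\ge1$, $b\in(0,1]$ and $\alpha\in(0,1/2)$. There is $\kappa'$ depending only on $(\theta,\rho,K,r,d)$, and there are $M,h,\lambda$ depending only on these constants and $(b,L)$, with the following property. If*

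$$n\ge (L/b)^{\kappa'}\log(p/\alpha),$$

*then both statements below hold with probability at least $1-\alpha$.*

*(i) For all triples with $|S|\le d$, d-separation implies $\widehat D_{ij|S}<\lambda$, and $W_{ij|S}\ge b^2$ implies $\widehat D_{ij|S}>\lambda$.*

*(ii) If the in-degree is at most $d$ and all edge coefficients are at least $b$, then Algorithm 1 returns the Markov equivalence class of $\mathcal G$.*

If the topological layers are also available, the recovered skeleton determines the whole DAG. Part (i) remains valid when only some nodes are observed.

## 5. Examples

The following positive models violate Assumption 1 and are unfaithful.

**Example 1** (Gaussian errors). Let $X_1=\varepsilon_1$, $X_2=X_1+\varepsilon_2$ and $X_3=X_1+X_2+\varepsilon_3$. For $(U,V,Z)=(X_1,X_2,X_3)$, the terms in (3.1) are $-1$, $1$ and $0$. With standard Gaussian errors, the adjacent variables $X_1$ and $X_2$ are therefore independent given $X_3$. With Student-t errors having any common number of degrees of freedom, Theorem 1 applies with $\Lambda=1$.

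**Example 2** (Non-Gaussianity is not enough). Let $X_1,X_2,X_3$ be roots, and let
$$X_4=X_1+X_3+\varepsilon_4,\qquad X_5=X_2+X_3+\varepsilon_5,\qquad X_6=X_1+X_2+X_3+\varepsilon_6.$$
Let all errors be Poisson with mean one. Given $X_6$, the counts $(X_3,X_1,X_2,\varepsilon_6)$ form a multinomial $2\times2$ table with equal cell probabilities. Its margins $X_1+X_3$ and $X_2+X_3$ are independent. Hence $X_4$ and $X_5$ are independent given $X_6$, although they share the parent $X_3$.

**Example 3** (Heavy tails without densities are not enough). Let the errors be integer-valued with arbitrary tails, and let $X_3=\sqrt2X_1+\sqrt3X_2+\varepsilon_3$ with roots $X_1,X_2$. Then $X_3$ determines both parents, so they are independent given their collider.

## 6. Conclusion

For linear models with power-law errors as in Assumption 1, conditional dependence is controlled by the largest term of the Cauchy–Binet expansion. In positive models with summable total effects, this reduces the signal conditions of CIT-based learning to a lower bound on the edge coefficients.

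The exponents from our proofs are large, and we have not optimized them. The constant in Theorem 3 is far too small to guide a choice of sample size. Sharp exponents, and a version of Theorem 1 for unequal tail indices, are left open.

## Supplementary Material

The letter $C$ denotes a constant that may change from line to line. It depends only on $(\theta,\rho,K,r)$ and, unless stated otherwise, the number $m$ of conditioning variables. Constant factors are absorbed into powers of $x\ge2$ or $L\ge2$.

Note that $2r<\min(\theta,1)$. Assumption 1 gives $f_k(y)\le2K|y|^{-1-\theta}$ for $y\ne0$, and uniformly bounded moments of each order below $\theta$. By subadditivity, for any vectors $v_k$,

$$E\Big(\sum_k\|v_k\varepsilon_k\|\Big)^r\le C\sum_k\|v_k\|^r. \tag{S1}$$

### S1. Conditioning on an extreme value

Let $Z=\sum_kc_k\varepsilon_k\in\mathbb R^m$ with $m\ge1$. A *basis* is a set $B$ of $m$ indices for which $\mathbf C_B=(c_k)_{k\in B}$ is invertible. Let $\varepsilon^{B,z}$ agree with $\varepsilon$ outside $B$, with its coordinates in $B$ chosen to make $Z=z$. Define a measure $\mu_z$ on $\{Z=z\}$ by

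$$\int F\,d\mu_z=|\det \mathbf C_B|^{-1}\,E\Big\{F(\varepsilon^{B,z})\prod_{k\in B}f_k(\varepsilon_k^{B,z})\Big\}. \tag{S2}$$

By a linear change of variables, the right side is a fixed multiple of the surface integral of $F\prod_kf_k$ over $\{Z=z\}$. It therefore does not depend on $B$. The law of $\varepsilon$ is $\int\mu_z\,dz$. Put

$$w_B(\zeta)=|\det \mathbf C_B|^{-1}\prod_{k\in B}h_k\{(\mathbf C_B^{-1}\zeta)_k\},\qquad c_0=(2^{1+\theta}K)^{-m}.$$

**Lemma S1.** *Suppose that $\sum_k\|c_k\|^r\le x$ with $x\ge2$, and that $\mathbf C_{B_0}=I$ for some $B_0$. Let $\delta\in(0,1)$. There are a number $1\le\Xi\le(x/\delta)^C$, a family $\mathcal B\ni B_0$ of bases, and a Borel set $\Omega\subset[1,2]^m$ of volume at least $1/2$, such that:*

*(i) $|\mathcal B|\le\Xi$, and $\|\mathbf C_B^{-1}\|\le\Xi$ for $B\in\mathcal B$.*

*(ii) For $\zeta\in\Omega$, we have $w_{B_0}(\zeta)\ge c_0$ and $\sum_{B\in\mathcal B}w_B(\zeta)\le x^C$.*

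*(iii) For $\zeta\in\Omega$, $R\ge\Xi$ and measurable $F$ with $|F|\le1$,*
$$\Big|R^{m(1+\theta)}\int F\,d\mu_{R\zeta}-\sum_{B\in\mathcal B}w_B(\zeta)\,EF(\varepsilon^{B,R\zeta})\Big|\le\delta.$$

*The constants $C$ do not depend on $\delta$.*

**Proof.** We let $\Xi$ increase from line to line, always within a bound $(x/\delta)^C$.

*Step 1: covering the set $\{Z=z\}$.* Put $p_k=\|c_k\|^r/x$, so that $\sum_kp_k\le1$. Let $\mathbf k=(k_1,\dots,k_m)$ be an ordering of a basis $B$. Apply Gram–Schmidt to $c_{k_1},\dots,c_{k_m}$, obtaining orthonormal vectors $e_l$ and residual lengths $t_l$. Then $\prod_lt_l=|\det\mathbf C_B|$. Define
$$E_{\mathbf k}=\{t_l|\varepsilon_{k_l}|\ge p_{k_l}|\langle z,e_l\rangle|\ \text{ for all } l\}.$$

Suppose $z$ lies in no proper subspace spanned by columns, which excludes only a null set. Then the events $E_{\mathbf k}$ cover $\{Z=z\}$. Indeed, having chosen $k_1,\dots,k_{l-1}$, let $O_l$ project onto the orthogonal complement of their columns. Since $0\ne O_lz=\sum_kO_lc_k\varepsilon_k$, some $k$ with $c_k\neq0$ satisfies
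$$\|O_lc_k\|\,|\varepsilon_k|\ge p_k\|O_lz\|>0.$$
Take this index as $k_l$, and note that $\|O_lz\|\ge|\langle z,e_l\rangle|$.

Let $G$ be an event determined by the errors outside $B$. Formula (S2) and the bound on $f_k$ give
$$\mu_z(E_{\mathbf k}\cap G)\le P(G)\,(2K)^m|\det\mathbf C_B|^{\theta}\prod_l(p_{k_l}|\langle z,e_l\rangle|)^{-1-\theta}.$$
Hadamard's inequality gives $\prod_lp_{k_l}\ge x^{-m}|\det\mathbf C_B|^r$. With $\sigma=\theta-r(1+\theta)$, we obtain

$$\mu_z(E_{\mathbf k}\cap G)\le P(G)H_{\mathbf k}(z),\qquad H_{\mathbf k}(z)=x^C|\det\mathbf C_B|^{\sigma}\prod_l|\langle z,e_l\rangle|^{-1-\theta}. \tag{S3}$$

The function $H_{\mathbf k}$ is homogeneous of degree $-m(1+\theta)$.

*Step 2: choice of $\mathcal B$ and $\Omega$.* Since $r<\theta/(2+2\theta)$, we can fix $\tau$ with $r/\sigma<\tau<1/(1+\theta)$. The integral of $\prod_l|\langle\zeta,e_l\rangle|^{-\tau(1+\theta)}$ over $[1,2]^m$ is then bounded uniformly over orthonormal bases. Also $\sum_B|\det\mathbf C_B|^r\le x^m$, again by Hadamard's inequality.

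For $\eta\in(0,1)$ let $\mathcal B=\{B:|\det\mathbf C_B|>\eta\}$. Subadditivity of the $\tau$th power gives
$$\int_{[1,2]^m}\Big(\sum_{\mathbf k}H_{\mathbf k}\Big)^\tau\le x^C,\qquad \int_{[1,2]^m}\Big(\sum_{\mathbf k:B\notin\mathcal B}H_{\mathbf k}\Big)^\tau\le x^C\eta^{\sigma\tau-r}.$$
Take $\eta=(\delta/x)^C$ with $C$ large. By Markov's inequality, outside a set of volume $1/4$,

$$\sum_{\mathbf k}H_{\mathbf k}(\zeta)\le x^C,\qquad \sum_{\mathbf k:B\notin\mathcal B}H_{\mathbf k}(\zeta)\le\delta/3. \tag{S4}$$

Claim (i) follows from $|\mathcal B|\le x^m\eta^{-r}$ and Cramer's rule.

For each $B\in\mathcal B$ and $k\in B$, remove a slab of half-width $1/(C|\mathcal B|)$ around the hyperplane spanned by the other columns of $B$. For large $C$ this removes volume at most $1/4$. Let $\Omega$ be what remains, without the null set of Step 1. For $\zeta\in\Omega$, $B\in\mathcal B$ and $\xi=\mathbf C_B^{-1}\zeta$, both $\|c_k\||\xi_k|$ and $|\xi_k|$ are at least $1/\Xi$ for every $k\in B$.

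*Step 3: the expansion.* Let $z=R\zeta$ and
$$G_B=\Big\{\sum_{k\notin B}\|c_k\varepsilon_k\|\le\sqrt R\Big\}.$$
By (S1), $P(G_B^c)\le CxR^{-r/2}$. By (S3) and (S4), the complement of $\bigcup_{B\in\mathcal B}G_B$ has mass at most $\delta/3+x^CR^{-r/2}$ under $R^{m(1+\theta)}\mu_z$.

Let $B\in\mathcal B$. On $G_B\cap\{Z=z\}$ we have $|\varepsilon_k-R\xi_k|\le\Xi\sqrt R$ for $k\in B$. Once $R\ge(x/\delta)^C$, this has two consequences.

First, $\|c_k\varepsilon_k\|>\sqrt R$ for all $k\in B$. So the events $G_B$, $B\in\mathcal B$, are disjoint on $\{Z=z\}$.

Second, Assumption 1(a) gives
$$|R^{1+\theta}f_k(\varepsilon_k)-h_k(\xi_k)|\le\Xi R^{-\min(\rho,1/2)},\qquad k\in B.$$
Inserting this in (S2) yields
$$\Big|R^{m(1+\theta)}\int_{G_B}F\,d\mu_z-w_B(\zeta)EF(\varepsilon^{B,z})\Big|\le\Xi R^{-\min(\rho,r/2)}.$$

Summing over $\mathcal B$ proves (iii), after enlarging the threshold for $R$. Taking $F=1$ and using (S3) and (S4) gives the upper bound in (ii). The lower bound in (ii) is immediate. ∎

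### S2. Proof of Theorem 1

Assume $\Lambda=\Lambda(A)>0$, and put $x=L/\min(\Lambda,1)$. We must show that $D(U,V\mid Z)\ge x^{-C}$. Write $Y=(U,V)$ and $a_k=(y_k,c_k)$. For a basis $B$ put $M_B=(y_k)_{k\in B}\mathbf C_B^{-1}$. Then

$$Y(\varepsilon^{B,z})=Y-M_BZ+M_Bz. \tag{S5}$$

*Step 1: normalization.* Let $J$ attain $\Lambda$. Both of its minors are at most $x^C$ in absolute value, so both are at least $x^{-C}$. Expanding one of them along its first row gives $k_0\in J$ such that $B_0=J\setminus\{k_0\}$ satisfies $|\det\mathbf C_{B_0}|\ge x^{-C}$.

Replace $(Y,Z)$ by $(Y-M_{B_0}Z,\mathbf C_{B_0}^{-1}Z)$. This does not change $D$. Up to sign, the two coordinates of the new $y_{k_0}$ are the two old minors divided by the old $\det\mathbf C_{B_0}$. After replacing $x$ by a power of itself, we may thus assume that:

- $\mathbf C_{B_0}=I$ and $M_{B_0}=0$;
- $\sum_k\|a_k\|^r\le x$;
- both coordinates of $y_{k_0}$ are at least $1/x$ in absolute value.

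When $m=0$, no transformation is needed.

*Step 2: $U$ and $V$ are unconditionally dependent.* Let $\varphi$ be the characteristic function of $Y$. We claim that for some $s,t\in[-1,1]$,

$$\gamma:=|\varphi(s,t)-\varphi(s,0)\varphi(0,t)|\ge x^{-C}. \tag{S6}$$

Let $n_0=\lceil\theta\rceil$ and $g(y)=(1-\sin y/y)^{n_0}$. Then $0\le g(y)\le C|y|^{2\theta/3}$, and $g(y)\ge2^{-n_0}$ for $|y|\ge2$. We have $E\|Y\|^{2\theta/3}\le x^C$, by subadditivity if $2\theta/3\le1$ and by Minkowski's inequality otherwise. Hence
$$Eg(U/R)\,Eg(V/R)\le x^CR^{-4\theta/3}.$$

If $\varepsilon_{k_0}\ge3xR$ and $\sum_{k\ne k_0}\|a_k\varepsilon_k\|\le R$, then $|U|,|V|\ge2R$. These two events are independent. For $R\ge x^C$, Assumption 1(a) and (S1) give
$$E\{g(U/R)g(V/R)\}\ge C^{-1}(xR)^{-\theta}.$$

Taking $R\ge n_0$ to be a large fixed power of $x$, we get $\mathrm{Cov}\{g(U/R),g(V/R)\}\ge x^{-C}$. The function $g$ is the Fourier transform of a signed measure on $[-n_0,n_0]$ of total variation at most $2^{n_0}$. This proves (S6). If $m=0$, then $D\ge\gamma$ and the proof is complete.

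*Step 3: a product formula at extreme values of $Z$.* Let $m\geq 1$. Apply Lemma S1 with a number $\delta$ to be chosen at the end. Again $\Xi$ may increase within a bound $(x/\delta)^C$. No constant $C$ depends on $\delta$.

We have $\|M_B\|\le\Xi$ for $B\in\mathcal B$, in operator norm. For each $B\in\mathcal B$ with $M_B\neq 0$, remove from $\Omega$ a thin slab around the hyperplane orthogonal to a leading right singular vector of $M_B$. This leaves a set $\Omega'$ of volume at least $1/4$ on which
$$\|M_B\|\le\Xi\|M_B\zeta\|\qquad\text{for all }B\in\mathcal B.$$

Fix $\zeta\in\Omega'$. Let $\Psi(u,v)=(1-|u|)_+(1-|v|)_+$. For $\omega>0$ and $\xi\in\mathbb R^2$, define
$$I_R(\xi)=R^{m(1+\theta)}\int\Psi\Big(\frac{Y}{\omega R}\Big)e^{\mathrm i\langle\xi,Y\rangle}d\mu_{R\zeta},$$
$$\Phi(\xi)=\sum_{B\in\mathcal B}w_B(\zeta)\,\Psi\Big(\frac{M_B\zeta}{\omega}\Big)e^{\mathrm i\langle\xi,M_B\zeta\rangle}.$$
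Note that $|\Phi|\le x^C$ and that $\Phi$ does not depend on $R$.

Apply Lemma S1(iii) and (S5) to $I_R(\xi)$, where $\xi\in[-1,1]^2$. In the term for $B$ we make two replacements.

First, replace $\Psi\{M_B\zeta/\omega+(Y-M_BZ)/(\omega R)\}$ by $\Psi(M_B\zeta/\omega)$. Since $\Psi$ is bounded and Lipschitz, (S1) shows that the expectation changes by at most $\Xi(\omega R)^{-r}$.

Second, if $\Psi(M_B\zeta/\omega)\ne0$, then $\|M_B\|\le2\Xi\omega$. In that case, replacing the characteristic function of $Y-M_BZ$ by $\varphi$ costs at most $Cx(\Xi\omega)^r$.

Choose first $\omega=(\delta/x)^C$, and then $R_0=(x/\delta)^{C}$, with sufficiently large constants. We obtain

$$|I_R(\xi)-\Phi(R\xi)\varphi(\xi)|\le3\delta\qquad\text{for }R\ge R_0,\ \xi\in[-1,1]^2. \tag{S7}$$

*Step 4: comparing two scales.* Let $\nu_z$ be the image of $\mu_z$ under $Y$, and let $q(z)$ be its mass. Let $\Delta(z)$ be the distance in total variation from $\nu_z$ to the product measure with the same marginals. Then $D(U,V\mid Z)=\int\Delta(z)\,dz$.

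The function $\Psi$ is a product, so the expression on the left below would vanish if $\nu_{R\zeta}$ were a product measure. Therefore
$$|I_R(s',t')I_R(0,0)-I_R(s',0)I_R(0,t')|\le4R^{2m(1+\theta)}q(R\zeta)\Delta(R\zeta).$$
Lemma S1 gives $R^{m(1+\theta)}q(R\zeta)\le x^C$. Combining this with (S7), for $R\ge R_0$ and $s',t'\in[-1,1]$,

$$\big|\Phi(Rs',Rt')\Phi(0,0)\varphi(s',t')-\Phi(Rs',0)\Phi(0,Rt')\varphi(s',0)\varphi(0,t')\big|\le e(R), \tag{S8}$$

where $e(R)=x^C\{\delta+R^{m(1+\theta)}\Delta(R\zeta)\}$.

Take $(s,t)$ from (S6), and put
$$\Gamma_1(R)=\Phi(Rs,Rt)\Phi(0,0),\qquad \Gamma_2(R)=\Phi(Rs,0)\Phi(0,Rt).$$
By (S1), we can choose $\iota=(\delta/x)^C$ so that $|\varphi-1|\le\delta$ on $[-\iota,\iota]^2$. Apply (S8) at scale $R/\iota$ and frequency $(\iota s,\iota t)$. The arguments of $\Phi$ are the same as at scale $R$ and frequency $(s,t)$, so
$$|\Gamma_1(R)-\Gamma_2(R)|\le e(R/\iota)+x^C\delta.$$
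Now apply (S8) at scale $R$ and frequency $(s,t)$, and substitute $\Gamma_2$ for $\Gamma_1$. This gives

$$\gamma\,|\Gamma_2(R)|\le e(R)+e(R/\iota)+x^C\delta. \tag{S9}$$

*Step 5: averaging.* The function $\Gamma_2$ is a finite sum of terms $e^{\mathrm ivR}$, with $v$ real and nonnegative coefficients. The pair $(B_0,B_0)$ contributes a constant term of at least $c_0^2$. Fejér's integral
$$\frac2{R_1}\int_0^{R_1}\Big(1-\frac R{R_1}\Big)\cos(vR)\,dR$$
is nonnegative for all $v$ and equals one at $v=0$. Hence $R_1^{-1}\int_0^{R_1}|\Gamma_2|\ge c_0^2/2$. Since $|\Gamma_2|\le x^C$, the choice $R_1=x^CR_0$ with $C$ large gives
$$R_1^{-1}\int_{R_0}^{R_1}|\Gamma_2(R)|\,dR\ge c_0^2/4.$$

Integrate (S9) over $R\in[R_0,R_1]$ and $\zeta\in\Omega'$, and divide by $R_1$. For $R\ge1$ we have $\int\Delta(R\zeta)\,d\zeta\le D(U,V\mid Z)$. Thus
$$\frac{c_0^2\gamma}{16}\le x^C\delta+x^C(R_1/\iota)^{m(1+\theta)}D(U,V\mid Z).$$

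By (S6), a choice $\delta=x^{-C}$ makes the first term on the right at most half of the left side. Then $R_1/\iota\le x^C$, and so $D(U,V\mid Z)\ge x^{-C}$. ∎

### S3. Reduced variables

We record two facts about $D$ for nonnegative integrable functions $q,q'$. The first quantifies the closedness of conditional independence in total variation (Lauritzen, 2024):

$$|D(q)-D(q')|\le4\|q-q'\|_1. \tag{S10}$$

To see this, write $q^*=q(u\mid z)q(v,z)$. By the triangle inequality, $\|q^*-q'^*\|_1$ is at most the sum of the $L^1$ distances between the $(v,z)$, $(u,z)$ and $z$ marginals. Each of these is at most $\|q-q'\|_1$.

Next, if $\mathcal W$ is a product of intervals, then $D(1_{\mathcal W}q^*)=0$. So (S10) gives

$$D(1_{\mathcal W}q)\le4D(q). \tag{S11}$$

Now fix $i,j,S$. For $a\in\{i,j\}\cup S$, substitute (2.1) into itself repeatedly, stopping at nodes of $S$. This gives

$$\widetilde X_a:=X_a-\sum_{s\in S\setminus\{a\}}\pi^S_{as}X_s=\varepsilon_a+\sum_{k\notin S,\,k\ne a}\pi^S_{ak}\varepsilon_k.$$

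Comparing coefficients of $\varepsilon_S$ shows that

$$\widetilde X_S=\Pi_{SS}^{-1}X_S,\qquad \widetilde X_a=X_a-\Pi_{aS}\Pi_{SS}^{-1}X_S\quad(a=i,j). \tag{S12}$$

Here $\Pi_{SS}$ is unit triangular in a topological order. In particular, $D_{ij|S}=D(\widetilde X_i,\widetilde X_j\mid\widetilde X_S)$.

From now on, write $\widetilde X=A\varepsilon$. For $S'\subset S$, put $T=\{i,j\}\cup S'$, and let $A_T$ consist of the rows in $T$. Let $L_T\ge2$ bound all row and column sums of $(|A_{ak}|^r)_{a\in T,k\in\mathcal V}$.

Order $T$ by putting $i$ and $j$ first, in topological order. Then $A_{TT}=I+N$, where $N$ is strictly lower triangular and is supported in columns $i$ and $j$. Hence $A_{TT}^{-1}=I-N+N^2$.

**Lemma S2.** *The following bounds hold with $C$ independent of $|T|$.*

*(i) Translating $\widetilde X_T$ by $v$ changes its law by at most $L_T^C\|v\|_1$ in total variation.*

*(ii) Setting a collection $\mathcal I$ of entries $A_{ak}$ with $a\in T$ and $k\ne a$ to zero changes this law by at most $L_T^C\sum_{\mathcal I}|A_{ak}|^{2r}$.*

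*(iii) For $S'=S$, we have $Q_{ij|S}\ge\{D_{ij|S}/(LL_T)\}^C$.*

**Proof.** For (i), translate $\varepsilon_T$ by $A_{TT}^{-1}v$ and use Assumption 1(b).

For (ii), let $A_T^\circ$ be the new matrix. Then $A_T^\circ\varepsilon=A_T\varepsilon'$, where $\varepsilon'$ is obtained by adding $v=A_{TT}^{-1}(A_T^\circ-A_T)\varepsilon$ to $\varepsilon_T$. The shift $v_a$ depends only on errors outside $T$ and errors preceding $a$ in $T$.

Introduce the shifts one at a time in this order. At step $a$, condition on all errors except $\varepsilon_a$. The total change in law is at most
$$\sum_aE\min(2,K|v_a|)\le C\sum_aE|v_a|^{2r}\le L_T^C\sum_{\mathcal I}|A_{ak}|^{2r}.$$

For (iii), let
$$G(t)=E|P(X_j\ge t\mid X_i,X_S)-P(X_j\ge t\mid X_S)|,\qquad G_0=\max_tG(t).$$
The function $F_j$ is continuous, and $|G(t)-G(t')|\le2|F_j(t)-F_j(t')|$. So $G\ge G_0/2$ on a set of $F_j$-measure at least $G_0/4$. The numerator of $Q_{ij|S}$ is at least $\int G^2dF_j$, and its denominator is at most $1/4$. Thus $Q_{ij|S}\ge G_0^3/4$.

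Let $q$ be the density of $(X_i,X_j,X_S)$. By (i) and (S12), both $q$ and $q^*$ change by at most $L_T^C|t|$ in $L^1$ when $x_j$ is translated by $t$. Partition $[-M,M]$ into intervals of length $h$, and average $q-q^*$ in $x_j$ over each interval. Each interval contributes at most $2G_0$ to the $L^1$ norm of the averaged function. Using (S1) for the tail of $X_j$, we get
$$D_{ij|S}\le L_T^Ch+CLM^{-r}+4MG_0/h.$$
Choose $h$ and $M$ so that each of the first two terms is at most $D_{ij|S}/4$. This proves (iii). ∎

**Lemma S3.** *Let $|S'|=m$, and let $W'$ be the largest weight of a chain with $a_1,\dots,a_{\ell-1}\in S'$. Then $\Lambda(A_T)\ge L_T^{-C}W'$.*

**Proof.** Assume $W'>0$. Regard chains as paths in the bipartite graph of rows and columns of $A_T$. All entries are at most $M=L_T^{1/r}$ in absolute value.

For $\tau\in(0,1)$, choose a chain that maximizes $\tau^\ell$ times its weight. Its weight is at least $\tau^mW'$. Write its vertices as $v_0,\dots,v_{2\ell}$, and the absolute values of its successive entries as $e_1,\dots,e_{2\ell}$.

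An entry joining $v_a$ to $v_c$, where $c-a\ge3$ is odd, provides a shorter chain. By maximality, that entry is at most $\tau e_{a+1}\cdots e_c$ in absolute value. Rescale the rows and columns of the chain so that all its own entries become $\pm1$. The entry joining $v_a$ to $v_c$ is then at most
$$\tau(e_{a+2}e_{a+4}\cdots e_{c-1})^2\le\tau M^{2m}$$
in absolute value.

Consider the submatrices with columns $k_1,\dots,k_\ell$ and with rows $a_0,\dots,a_{\ell-1}$ or $a_1,\dots,a_\ell$. After rescaling, each is a bidiagonal matrix with nonzero entries $\pm1$, plus entries of size at most $\tau M^{2m}$. Take $\tau=M^{-2m}/C$, with $C$ so large that both determinants have absolute value at least $1/2$.

Undoing the scaling, their absolute values are at least $e_1e_3\cdots e_{2\ell-1}/2$ and $e_2e_4\cdots e_{2\ell}/2$. The columns of $A_T$ indexed by $S'$ are unit vectors. So these determinants are, up to sign, the two minors for
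$$J=\{k_1,\dots,k_\ell\}\cup(S'\setminus\{a_1,\dots,a_{\ell-1}\}).$$
Hence $\Lambda(A_T)\ge\tau^mW'/4$. ∎

### S4. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Take $S'=S$, $m=|S|$ and $W=W_{ij|S}$. By (S12) and (2.2), we may take $L_T=L^C$. The lower bounds follow from Theorem 1, Lemma S3 and Lemma S2(iii).

The upper bound is trivial if $W\ge1$, since $D_{ij|S}\le2$. Otherwise let $\eta=W^{1/(2m+2)}<1$, and set all entries of $A$ of absolute value at most $\eta$ to zero. A chain has at most $2m+2$ entries, so a surviving chain would have weight greater than $W$. Thus no chain survives.

Rows $i$ and $j$ now lie in different components of the bipartite graph of nonzero entries. The modified variables therefore split into two independent groups, one containing row $i$ and the other row $j$. They satisfy the conditional independence exactly. Lemma S2(ii) and (S10) give
$$D_{ij|S}\le L^C\eta^r\sum_{a,k}|A_{ak}|^r\le L^CW^{r/(2m+2)}.\qquad∎$$

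**Proof of Corollary 1.** Cut an $S$-open walk at its colliders. Each piece consists of two directed paths from a node $k\notin S$, with no interior nodes in $S$. At an end of the walk, one of these paths may be trivial.

By positivity, a directed path of this kind with $e$ edges from $k$ to $a$ gives $\min(1,\pi^S_{ak})\ge b^e$. The pieces thus form a walk in the bipartite graph whose entries, truncated at one, have product at least $b^\ell$. Erasing loops can only increase this product. We obtain a chain of weight at least $b^\ell$ whose inner rows are colliders of the original walk. Theorem 2 now gives the bound.

Every positive model admits some $b$ and $L$, so every d-connected pair is conditionally dependent. Two d-connected sets contain a d-connected pair, and faithfulness follows. ∎

### S5. Proof of Theorem 3

Positivity gives $0\le A_{ak}\le\pi_{ak}$, so we may take $L_T=L$ for every $T$. For $S'\subset S$, write
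$$D[S']=D(\widetilde X_i,\widetilde X_j\mid\widetilde X_{S'}).$$
The variables are always reduced with respect to the full set $S$. A bound is called *uniform* if it depends only on the parameters listed in the theorem. By Lemma S2(iii), it suffices to find a uniform positive lower bound for $D[S]$.

*Step 1: all but boundedly many conditioning variables.* Let $S_0$ be the set of colliders on the walk, and let $T_0=\{i,j\}\cup S_0$. The proof of Corollary 1, Lemma S3 and Theorem 1 give $D[S_0]\ge\gamma_0$ for a uniform $\gamma_0>0$.

For $\eta\in(0,1)$, define
$$\mathcal K=\{k:A_{ak}>\eta\text{ for some }a\in T_0\},$$
$$S_1=\{s\in S\setminus S_0:A_{sk}>\eta^2\text{ for some }k\in\mathcal K\},$$
and $S_2=S\setminus(S_0\cup S_1)$. The row and column bounds give
$$|\mathcal K|\le(\ell+2)L\eta^{-r},\qquad |S_1|\le|\mathcal K|L\eta^{-2r}.$$

Set to zero the entries in rows $T_0$ outside the columns $\mathcal K$, and the entries in rows $S_2$ within the columns $\mathcal K$. Their $2r$th powers sum to at most $2(\ell+2)L^2\eta^r$. After this change, the variables in $S_2$ are independent of those in $T_0$, so conditioning on them does not affect $D$.

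By Lemma S2(ii) and (S10), a uniform choice of $\eta$ gives $D[S\setminus S_1]\ge\gamma_0/2$. The size of $S_1$ is then uniformly bounded.

*Step 2: adding one variable.* It remains to prove the following claim and apply it $|S_1|$ times.

> For each $\gamma\in(0,1)$ there is $\gamma'\in(0,\gamma]$, depending only on $(\gamma,\theta,\rho,K,r,L)$, such that $D[S']\ge\gamma$ implies $D[S'\cup\{s\}]\ge\gamma'$ for all $S'\subset S$ and $s\in S\setminus S'$.

Let $Y=\widetilde X_T=\sum_ky_k\varepsilon_k$ and $Z=\widetilde X_s=\sum_kc_k\varepsilon_k$. Apply Lemma S1 with $m=1$, $x=L$, $B_0=\{s\}$ and $\delta=c_0\gamma/16$.

Bases are now single indices. For $k\in\mathcal B$ put $M_k=y_k/c_k$. Then
$$Y(\varepsilon^{k,z})=Y+M_k(z-Z),\qquad M_s=0,\qquad \sum_a|M_{ak}|^r\le L\Xi.$$

Let $\iota\in(0,1)$. Below, $o(1)$ denotes a term that tends to zero as $\iota\to0$, at a rate depending only on the parameters in the claim. Put $R_1=\max(\Xi,1/\iota)$ and $R_{l+1}=R_l^2/\iota^2$. The intervals $(\iota R_l^{-2},(\iota R_l)^{-1})$ are disjoint. So for some $R=R_l$ with $l\le|\mathcal B|+1$, every $k\in\mathcal B$ is of one of two kinds:

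- *near*: $\|M_k\|_\infty\le\iota R^{-2}$;
- *far*: $\|M_k\|_\infty\ge(\iota R)^{-1}$.

Fix $z\in R\Omega\subset[R,2R]$.

Suppose $k$ is near. Since $r<1/2$,
$$\|M_k\|_1\le\|M_k\|_\infty^{1-r}L\Xi\le\iota^{1/2}R^{-1}L\Xi.$$
By Lemma S2(i), the derivative of the joint density of $(Y,Z)$ in direction $(M_k,0)$ has total variation at most $L^C\|M_k\|_1$. Translate each slice $Z=t$ with $|t|\le R$ by $(z-t)M_k$. This changes the density by at most $3RL^C\|M_k\|_1$ in $L^1$, as follows by integration for smooth densities and by mollification in general. The law of $Y+M_k(z-Z)$ is therefore within
$$3RL^C\|M_k\|_1+2P(|Z|>R)=o(1)$$
of the law $P_Y$ of $Y$.

For each far $k$, choose a coordinate $a(k)$ at which $\|M_k\|_\infty$ is attained. Let
$$\mathcal W=\{y:|y_{a(k)}|\le1/(4\iota)\text{ for all far }k\}.$$
By (S1), $P(Y\notin\mathcal W)=o(1)$. For far $k$,
$$P\{Y+M_k(z-Z)\in\mathcal W\}\le P(|Z|>R/2)+P\{|Y_{a(k)}|\ge1/(4\iota)\}=o(1).$$

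Let $\nu_z$ be the image of $R^{1+\theta}\mu_z$ under $Y$. It has a density for almost every $z$. Let $w$ be the sum of $w_k(z/R)$ over near $k$. Since $s$ is near, $w\ge c_0$. For a sufficiently small fixed $\iota$, Lemma S1 gives
$$\|1_{\mathcal W}\nu_z-wP_Y\|\le2\delta.$$
By (S10) and (S11), $4D(\nu_z)\ge c_0\gamma-8\delta=c_0\gamma/2$. Integrating over $z$,
$$D[S'\cup\{s\}]\ge R^{-1-\theta}\int_{R\Omega}D(\nu_z)\,dz\ge c_0\gamma R^{-\theta}/16.$$
Since $R$ is bounded in terms of $\Xi$ and $\iota$, the claim follows. ∎

### S6. Proof of Theorem 4

Let $\kappa$ be the largest constant in Theorem 2 over $|S|\le d$, and put $\lambda=(b^2/L)^\kappa/2$. In this section $C$ may depend on $d$.

Let $T\subset\mathcal V$ with $|T|\le d+2$. The vector $X_T$ is the sum of $\Pi_{TT}\varepsilon_T$ and an independent vector, and $\Pi_{TT}$ is unit triangular. Its density $q$ therefore satisfies
$$\|q(\cdot+v)-q\|_1\le L^C\|v\|_\infty.$$
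Also $P(\|X_T\|_\infty>M)\le CLM^{-r}$. We can thus choose $M$ and $1/h$ of size at most $(L/\lambda)^C$ so that the population histogram is within $\lambda/16$ of $q$ in $L^1$. The number of cells is $H\le(L/\lambda)^C$.

The expected $L^1$ distance between the empirical and population histograms is at most $\sqrt{H/n}$. By the bounded differences inequality, this distance exceeds its mean by $\lambda/16$ with probability at most $\exp(-n\lambda^2/512)$. There are at most $(p+1)^{d+2}$ sets $T$.

For $\kappa'$ large enough, with probability at least $1-\alpha$, all empirical histograms are therefore within $3\lambda/16$ of their densities. By (S10),
$$|\widehat D_{ij|S}-D_{ij|S}|\le3\lambda/4\qquad\text{whenever }|S|\le d.$$
Under d-separation $D_{ij|S}=0$, while $W_{ij|S}\ge b^2$ gives $D_{ij|S}\ge2\lambda$. This proves (i).

For (ii), the proof of Corollary 1 shows that $W_{ij|S}\ge b^2$ whenever an $S$-open walk with at most two edges joins $i$ and $j$. So no true edge is deleted. Two nonadjacent nodes are d-separated by the parent set of one of them. That set has at most $d$ elements and remains among the node's neighbors, so every false edge is deleted.

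Finally, let $i-k-j$ be unshielded, with recorded set $S$. Since $\widehat D_{ij|S}<\lambda$, the walk $i-k-j$ is not $S$-open. Hence $k$ is a collider exactly when $k\notin S$. The skeleton and the unshielded colliders are thus correct, and the rules of Meek (1995) return the Markov equivalence class. ∎
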